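# When Does Learning with Infinite Imputations Use More Than One?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the method of Dick, Haider and Scheffer, which optimizes a kernel predictor jointly with a distribution over imputations. Some optimal distribution is known to have at most $n+2$ atoms. We ask how many atoms the optimum has on iid data, and what they are used for. The answer depends on $\eta\gamma/n$, where $\eta$ and $\gamma$ are the two regularization parameters. Above a sharp threshold, and for smooth losses, the optimum is exactly one imputation. Below it, under a mild identifiability condition, every distribution that imputes the examples independently is suboptimal by order $n$. For the Gaussian kernel with one missing attribute, a constant prior imputation and logistic or Huber loss, the optimum then has exactly two atoms. For the squared loss, we show that the additional imputations lower the weight of the incomplete examples. When $\gamma$ is fixed, the Gaussian kernel predictor approaches the one obtained by deleting these examples.

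## 1. Introduction

Training data are often pooled from a source that records every attribute and a source that does not. Dick et al. (2008) proposed *weighted infinite imputations* for such data. The kernel matrix is averaged over a distribution $p$ on completions of the whole sample, and $p$ is optimized together with the predictor. A regularizer of weight $\gamma$ draws $p$ towards a prior imputation. Its purpose is to stop the optimizer from removing the influence of incomplete examples.

Their main theorem states that some optimal $p$ has at most $n+2$ atoms. It does not say whether the optimum on a typical sample is a mixture at all, or what a mixture achieves. Earlier work that bears on this question falls into three groups.

The first group studies optimal mixtures. Lindsay (1983) characterizes their support for likelihood problems. Argyriou et al. (2005) and Micchelli and Pontil (2007) treat mixtures of kernels. These results hold for every sample, and their support bounds grow linearly in $n$.

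The second group learns imputations and predictors jointly. Rostamizadeh et al. (2011) give a convex relaxation for linear imputation maps. Yang et al. (2024) optimize the completed kernel matrix, and Salvador et al. (2026) optimize one imputation under a penalty towards a reference. Le Morvan et al. (2021) and Liu et al. (2026) prove Bayes optimality results for prediction from incomplete inputs. None of them analyzes a free distribution that couples the imputations of different examples.

The third group contains precedents for the effects that we find. Dagenais (1973) deliberately gives imputed examples less weight in least squares. Guo and Schuurmans (2007) show that convex relaxations of latent variable training can degenerate by symmetry. Rose et al. (1990) find that a cluster splits at a temperature given by a leading eigenvalue.

We know of no large-sample analysis of weighted infinite imputations. We determine its limit for general kernels, convex losses and missingness patterns, and prove a sharp threshold in $\eta\gamma/n$ for the use of more than one imputation. The bound $n+2$ becomes exactly one above the threshold and, in a two-source setting, exactly two below it. We also show that a regularizer of fixed weight does not prevent the removal of incomplete examples.

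The mechanism can be described informally. Toss a coin, and accordingly add or subtract a steep function from the predictor. After each outcome, move every incomplete example slightly in the direction that reduces its residual. The steep function cancels in the final predictor. It does not cancel in the training predictions, so the incomplete examples appear to be fitted.

Section 2 fixes the setting and Section 3 derives the limit problem. Section 4 proves the threshold and the deletion effect. Section 5 works out two example learners, and Section 6 concludes.

## 2. Problem Setting

Inputs lie in $\mathcal X=[-B,B]^d$ and targets in $[-1,1]$. A *record* $\xi$ consists of a target $y$, a set of observed attributes and their values. The records $\xi_1,\dots,\xi_n$ are iid, and the missingness mechanism is arbitrary. We write $I$ for the event that a record is incomplete, and also for the set of incomplete examples. We assume $P(I)>0$. Population and sample averages are denoted by $\mathbb E$ and $\mathbb E_n$, and $C$ denotes constants independent of $n$.

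Let $\Omega(\xi)\subseteq\mathcal X$ be the box of completions of $\xi$. An *imputation rule* is a measurable choice $\omega(\xi)\in\Omega(\xi)$. The *prior imputation* $\hat\omega$ is a fixed rule whose imputed values lie in $(-B,B)$.

The kernel $k$ has reproducing kernel Hilbert space $\mathcal H$. We assume that its feature map $\phi$ is twice continuously differentiable, with $\|\phi\|\le1$ and $\|\phi(x)-\phi(x')\|\ge c_0|x-x'|$ for some $c_0>0$. This covers the Gaussian kernel and, after rescaling, the linear and inhomogeneous polynomial kernels. We write $\Delta=\phi(\omega)-\phi(\hat\omega)$.

The loss $l(y,u)$ is continuous and convex in $u$, with $0\le l\le C(1+u^2)$. We call it *smooth* if $\partial_ul$ is 2-Lipschitz in $u$. The hinge loss is admitted. The squared, logistic and Huber losses are smooth.

For an imputation $\boldsymbol\omega\in\prod_i\Omega(\xi_i)$, the regularizer $Q^{sq}$ of Dick et al. is $Q(\boldsymbol\omega)=\sum_i\|\Delta_i\|^2$. For a probability measure $p$ on imputations, let $K(p)_{ij}=\mathbb E_p\,k(\omega_i,\omega_j)$.

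**Optimization Problem 1 (Dick et al., 2008).** *Given $\eta,\gamma>0$, over $\mathbf c$ and $p$, minimize*
$$\sum_i l(y_i,u_i)+\eta\,\mathbf c^\top K(p)\mathbf c+\gamma\,\mathbb E_pQ,\qquad \mathbf u=K(p)\mathbf c .$$

Let $V_n$ be the minimum. Taking $\mathbf c=0$ and the prior imputation shows that $V_n\le Cn$. With $F_{\boldsymbol\omega}=\sum_jc_j\phi(\omega_j)$, the learned predictor is $\hat f=\mathbb E_pF_{\boldsymbol\omega}$. For a smooth loss, the *residuals* are $\hat r_i=-\frac12\partial_ul(y_i,u_i)$.

Except in Section 4.2, limits are taken as
$$n\to\infty,\qquad \eta\to\infty,\qquad\lambda:=\eta/n\to0,\qquad \tau_n:=\eta\gamma/n\to\tau\in[0,\infty).$$
All estimates about optimal solutions hold uniformly over these solutions. The following lemma adapts the known feature space formulation and support criterion for kernel mixtures (Argyriou et al., 2005; Micchelli & Pontil, 2007).

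**Lemma 1.** *$V_n$ is the minimum, over random pairs $(F,\boldsymbol\omega)$ with $F\in\mathcal H$ and joint law $p$, of*
$$\sum_il\big(y_i,\mathbb E_pF(\omega_i)\big)+\eta\,\mathbb E_p\|F\|^2+\gamma\,\mathbb E_pQ.\tag{1}$$
*If the loss is smooth and $(\mathbf c,p)$ is optimal, we may take $\mathbf c=\hat{\mathbf r}/\eta$. Every point in the support of $p$ then maximizes*
$$\Phi(\boldsymbol\omega)=\eta\|F_{\boldsymbol\omega}\|^2-\gamma Q(\boldsymbol\omega)=\max_{F\in\mathcal H}\Big\{2\sum_i\hat r_iF(\omega_i)-\eta\|F\|^2-\gamma Q(\boldsymbol\omega)\Big\}.\tag{2}$$
*Every maximizer of $\Phi$ satisfies*
$$\gamma\|\Delta_i\|^2\le2\hat r_i\langle F_{\boldsymbol\omega},\Delta_i\rangle\quad\text{for all }i.\tag{3}$$

*Proof.* In $L_2(p;\mathcal H)$, the random vectors $\phi(\omega_i)$ have Gram matrix $K(p)$. Projecting $F$ onto their span preserves each $\mathbb E_pF(\omega_i)$ and does not increase the norm. This proves the first claim.

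At an optimum, the gradient of (1) in $F$ vanishes, so $\eta F=\sum_i\hat r_i\phi(\omega_i)$ almost surely. Now mix in a pair $(F_{\boldsymbol\omega'},\boldsymbol\omega')$ with probability $\epsilon$. The derivative of (1) at $\epsilon=0$ is $\mathbb E_p\Phi-\Phi(\boldsymbol\omega')$, and it must be nonnegative. Hence $p$ is supported on maximizers of $\Phi$.

If $\boldsymbol\omega$ maximizes $\Phi$, then $(F_{\boldsymbol\omega},\boldsymbol\omega)$ jointly maximizes the expression in braces. Replacing $\omega_i$ by $\hat\omega_i$ gives (3). □

## 3. Learning from Incomplete Data in the Limit

The limit is governed by how strongly changes to the imputations can correlate with a residual. For a square integrable function $r(\xi)$, define
$$N(r)=\sup\frac{\|\mathbb E[r\Delta]\|}{(\mathbb E\|\Delta\|^2)^{1/2}},$$
where the supremum is over imputation rules with $\mathbb E\|\Delta\|^2>0$. Define $N_n$ in the same way with $\mathbb E_n$ and imputations $\boldsymbol\omega$. Both are seminorms, bounded by the respective $L_2$ norms. We need three facts about them.

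First, $N(r)=0$ if and only if $r=0$ almost surely on $I$. For the nontrivial direction, take a rule with $\Delta\ne0$ on $I$ and reset it to $\hat\omega$ outside an event $E$. This gives $\mathbb E[r\Delta1_E]=0$ for every $E$.

Second, let $s(\xi)\in\mathbb R^d$ be square integrable and supported on the missing coordinates. Use the rule $\hat\omega+\epsilon s$ where it is feasible and $\hat\omega$ elsewhere. Letting $\epsilon\to0$ gives, by dominated convergence,
$$\|\mathbb E[r\,D\phi(\hat\omega)s]\|^2\le N(r)^2\,\mathbb E\|D\phi(\hat\omega)s\|^2.\tag{4}$$

Third, let $\Psi_a(z)=\max_{\omega\in\Omega(\xi)}\{2a\langle z,\Delta\rangle-a^2\|\Delta\|^2\}$, which lies in $[0,\|z\|^2]$. Maximizing over $a$, $g$ and the rule in either order gives
$$N(r)^2=\sup_{a>0,\ \|g\|\le1}\mathbb E\,\Psi_a(rg).\tag{5}$$
Equations (4) and (5) also hold for $N_n$ and $\mathbb E_n$.

**Lemma 2.** *The set $U$ of unit vectors in the directions $\phi(x)-\phi(x')$ is relatively compact. For $r\in L_2$ and $R<\infty$, almost surely $\mathbb E_n\Psi_a(rg)\to\mathbb E\Psi_a(rg)$ uniformly over $a>0$ and $\|g\|\le R$. In particular, $N_n(r)\to N(r)$.*

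*Proof.* The vector $(\phi(x)-\phi(x'))/|x-x'|$ has norm at least $c_0$. It equals $\int_0^1D\phi(x'+t(x-x'))e\,dt$ for a unit vector $e$. This integral is continuous in $(x,x',e)$, which ranges over a compact set. The first claim follows.

In $\Psi_a(rg)$, only points with $a\|\Delta\|\le2R|r|$ matter. Therefore
$$|\Psi_a(rg)-\Psi_a(rg')|\le4Rr^2\sup_{z\in U}|\langle g-g',z\rangle| .$$
So $\Psi_a(rg)$ is weakly continuous in $g$ on the ball, uniformly in $a$. It is continuous in $a\in[0,\infty)$. It also has a limit as $a\to\infty$: the vector $s=a(\omega-\hat\omega)$ can be restricted to the ball of radius $2R|r|/c_0$ in the missing coordinates, this ball is eventually feasible, and $a\Delta\to D\phi(\hat\omega)s$ uniformly on it.

Our functions are thus indexed continuously by a compact metrizable space, the weak ball times $[0,\infty]$. They have the integrable envelope $R^2r^2$. Every such class obeys the uniform law of large numbers (van der Vaart, 1998, Example 19.8). □

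Let $l^\circ(y,r)=\inf_u\{l(y,u)+2ru\}$. For the squared loss, $l^\circ=2ry-r^2$.

**Optimization Problem 2 (Limit problem).** *Given $\tau\in[0,\infty]$, over $r\in L_2$, maximize $\mathbb E\,l^\circ(y,r)$ subject to the constraints*
$$\mathbb E[r\,\phi(\hat\omega)]=0,\qquad N(r)^2\le\tau .$$

Let $v(\tau)$ be its value. The maximum is attained by weak compactness, because $l^\circ$ is concave, upper semicontinuous and at most $C-r^2/C$. For a smooth loss, $l^\circ+r^2$ is concave, so the maximizer $r_\tau$ is unique.

We also need the primal form. Consider finite sums
$$h(\xi)=f(\hat\omega)+\sum_j\langle g_j,\Delta^j\rangle,$$
where $f,g_j\in\mathcal H$ and $\Delta^j$ belongs to a rule $\omega^j$. Let $\Theta(h)$ be the infimum of $2\sqrt\tau\sum_j\|g_j\|(\mathbb E\|\Delta^j\|^2)^{1/2}$ over such representations, and $+\infty$ if there is none. For $\tau=\infty$, only the term $f(\hat\omega)$ is allowed.

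The functional $\Theta$ is sublinear, and $r$ is feasible exactly when $2\mathbb E[rh]\le\Theta(h)$ for all $h$. Fenchel–Rockafellar duality holds for two convex functionals if one is continuous at a point where both are finite (Brezis, 2011, Theorem 1.12). Since $h\mapsto\mathbb E\,l(y,h)$ is continuous on $L_2$,
$$v(\tau)=\inf_h\ \mathbb E\,l(y,h)+\Theta(h).\tag{6}$$

The two ends of this family are familiar. The value $v(\infty)=\inf_f\mathbb E\,l(y,f(\hat\omega))$ is the best risk after the prior imputation. At $\tau=0$, the function $r$ vanishes on $I$, so the problem is the dual of learning from the complete examples alone.

**Definition 1 (Critical value).** *Let $\tau_c$ be the minimum of $N(r)^2$ over the maximizers of Optimization Problem 2 for $\tau=\infty$.*

This minimum is attained by weak compactness, and $v(\tau)<v(\infty)$ exactly when $\tau<\tau_c$. For the squared loss, $r_\infty$ is the population residual after the prior imputation. Thus $\tau_c>0$ unless that residual vanishes on $I$.

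**Theorem 1.** *In probability, $V_n/n\to v(\tau)$. If the loss is smooth, then also $\mathbb E_n(\hat r-r_\tau)^2\to0$.*

*Proof.* For the upper bound, fix a representation of some $h$ and numbers $b_j>0$. With probability $\lambda b_j$, take $F=g_j/(\lambda b_j)$ and impute all examples by $\omega^j$. With the remaining probability $\beta\to1$, take $F=(f-\sum_jg_j)/\beta$ and the prior imputation. Then $\mathbb E_pF(\omega_i)=h(\xi_i)$. Objective (1), divided by $n$, tends to
$$\mathbb E\,l(y,h)+\sum_j\Big(\|g_j\|^2/b_j+\tau b_j\,\mathbb E\|\Delta^j\|^2\Big).$$
Taking the infimum over the $b_j$ and using (6) gives $\limsup V_n/n\le v(\tau)$.

For the lower bound, let $r$ solve Optimization Problem 2 and put $r_i=r(\xi_i)$. We have
$$l(y_i,u_i)\ge l^\circ(y_i,r_i)-2r_iu_i+\delta_i\tag{7}$$
with $\delta_i=0$. For a smooth loss we may take $\delta_i=(\hat r_i-r_i)^2$, because a function with 2-Lipschitz derivative exceeds its infimum by at least a quarter of its squared derivative.

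At an optimum, put $A=\lambda\,\mathbb E_p\|F\|^2$ and $M=\gamma\,\mathbb E_pQ/n$. Both are at most $C$. The vector $b_n=\mathbb E_n[r\phi(\hat\omega)]$ has mean zero, so $\|b_n\|^2/\lambda=O_P(1/\eta)=o_P(1)$. By Cauchy–Schwarz,
$$\mathbb E_n[ru]=\mathbb E_p\big\langle F,\ b_n+\mathbb E_n[r\Delta]\big\rangle\le\|b_n\|\sqrt{A/\lambda}+N_n(r)\sqrt{AM/\tau_n}.$$
If $\tau>0$, Lemma 2 gives $N_n(r)/\sqrt{\tau_n}\to\theta:=N(r)/\sqrt\tau\le1$. If $\tau=0$, then $N_n(r)=0$ and we set $\theta=0$. Hence
$$V_n/n\ge v(\tau)+\mathbb E_n\delta+(1-\theta)(A+M)-o_P(1).\tag{8}$$
Together with the upper bound, this proves both claims. □

When $\tau>0$, we have $\gamma\to\infty$ and $\mathbb E_pQ/n\le C/\gamma\to0$. The imputations therefore converge to the prior on both sides of $\tau_c$. Any gain in the objective comes from displacements that vanish in mean square.

## 4. Characterizing the Optimal Solution

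We first show that $\tau_c$ is the point at which the optimum becomes a mixture. We then determine the weight that incomplete examples retain far below $\tau_c$.

### 4.1. A Sharp Threshold

Call the problem *identifiable* if $\mathbb E\,l(y,s\,g(\hat\omega))\to\infty$ as $s\to\infty$ for every nonzero $g\in\mathcal H$. For the kernels listed in Section 2, a nonzero $g$ vanishes only on a null set. With squared or Huber loss, it therefore suffices that complete examples occur and that their inputs have a density. With hinge or logistic loss, it suffices that in addition both labels are possible at each such input.

**Theorem 2.**

*(a) If $\tau\ge\tau_c$, the prior imputation alone attains the value $V_n+o_P(n)$. If $\tau>\tau_c$ and the loss is smooth, then with probability tending to one, every optimal $p$ is a point mass.*

*(b) Let $0<\tau<\tau_c$ and let the problem be identifiable. The best value over product measures $p=p_1\otimes\dots\otimes p_n$ exceeds $V_n$ by $(v(\infty)-v(\tau)+o_P(1))\,n$. In particular, with probability tending to one, no optimal $p$ is a point mass.*

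*Proof of (a).* The first claim follows from Theorem 1 and $v(\tau)=v(\infty)$. For the second, we confine all maximizers of $\Phi$ to a convex set on which $\Phi$ is strictly concave.

By Theorem 1 and Lemma 2,
$$\theta_n:=N_n(\hat r)/\sqrt{\tau_n}\to\sqrt{\tau_c/\tau}<1 .$$
By (8), $A+M\to0$. Put $\alpha(\boldsymbol\omega)=\sqrt\lambda\,\|F_{\boldsymbol\omega}\|$ and $\mu(\boldsymbol\omega)=\sqrt{\gamma Q(\boldsymbol\omega)/n}$. Since $F_{\boldsymbol\omega}-F_{\hat{\boldsymbol\omega}}=\mathbb E_n[\hat r\Delta]/\lambda$,
$$|\alpha(\boldsymbol\omega)-\alpha(\hat{\boldsymbol\omega})|\le\theta_n\,\mu(\boldsymbol\omega).\tag{9}$$
Averaging over $p$ gives $\alpha(\hat{\boldsymbol\omega})\le\sqrt A+\theta_n\sqrt M\to0$.

A maximizer satisfies $\Phi(\boldsymbol\omega)\ge\Phi(\hat{\boldsymbol\omega})\ge0$, so $\mu\le\alpha$ there. By (9), $\alpha(\boldsymbol\omega)\le\alpha(\hat{\boldsymbol\omega})/(1-\theta_n)$. Thus $\|F_{\boldsymbol\omega}\|=o_P(\sqrt\gamma)$, uniformly over maximizers. As $|\hat r_i|\le C+|u_i|\le C+\mathbb E_p\|F\|$, we also have $\max_i|\hat r_i|=o_P(\sqrt\gamma)$. By (3), with probability tending to one, all maximizers lie in the convex set
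$$W=\{\boldsymbol\omega:\ |\omega_i-\hat\omega_i|\le|\hat r_i|/\sqrt\gamma\ \text{ for all }i\}.$$
Uniformly on $W$, we have $\max_i|\omega_i-\hat\omega_i|=o_P(1)$ and $\mu^2\le C\,\mathbb E_n\hat r^2=O_P(1)$. By (9), $\|F_{\boldsymbol\omega}\|=O_P(\sqrt\gamma)$ on $W$.

Take $\boldsymbol\omega\in W$ and a direction $\mathbf s=(s_i)$ in the missing coordinates. With $e_i=D\phi(\omega_i)s_i$, half the second derivative of $\Phi$ along $\mathbf s$ is
$$\frac1\eta\Big\|\sum_i\hat r_ie_i\Big\|^2-\gamma\sum_i\|e_i\|^2+\sum_i\big\langle\hat r_iF_{\boldsymbol\omega}-\gamma\Delta_i,\ D^2\phi(\omega_i)[s_i,s_i]\big\rangle .$$
The last sum is $o_P(\gamma)|\mathbf s|^2$. Replacing each $e_i$ by $D\phi(\hat\omega_i)s_i$ changes the other two terms by $o_P(\gamma)|\mathbf s|^2$, because $\sum_i\hat r_i^2/\eta=O_P(\gamma)$. By the sample version of (4), the whole expression is at most
$$-\gamma\big((1-\theta_n^2)c_0^2-o_P(1)\big)|\mathbf s|^2 .$$
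So $\Phi$ has a single maximizer, and Lemma 1 applies. □

*Proof of (b).* The prior imputation is a product measure and has value at most $(v(\infty)+o_P(1))n$. For the lower bound, take any sequence of pairs $(\mathbf c,p)$ with product measures $p$ and objective at most $Cn$.

Let $\nu_i\le1$ be the variance of $\phi(\omega_i)$, and let $f=\mathbb E_pF_{\boldsymbol\omega}$. Independence gives
$$\mathbf c^\top K(p)\mathbf c=\|f\|^2+\sum_i\nu_ic_i^2,\qquad u_i=f(\hat\omega_i)+h_i,\qquad h_i=\mathbb E_p\langle f,\Delta_i\rangle+\nu_ic_i .$$
The functions $g_n=\sqrt\lambda f$ are bounded in $\mathcal H$, and
$$\mathbb E_nh^2\le\frac C{\tau_n}\sup_{z\in U}\langle g_n,z\rangle^2+\frac C\eta .\tag{10}$$

Fix $s>0$ and put $\epsilon=s\sqrt\lambda\to0$. Then
$$s\,g_n(\hat\omega_i)=\epsilon u_i+(1-\epsilon)\frac{-\epsilon h_i}{1-\epsilon}.$$
By convexity and (10), $\limsup\mathbb E_nl(y,s\,g_n(\hat\omega))\le C$, with $C$ independent of $s$. The uniform law of large numbers used in Lemma 2 applies to $l(y,g(\hat\omega))$ on every ball of $\mathcal H$. Hence, almost surely, every weak limit point $g$ of $g_n$ satisfies $\mathbb E\,l(y,s\,g(\hat\omega))\le C$ for all $s$. Identifiability forces $g=0$.

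Since $U$ is relatively compact, (10) now gives $\mathbb E_nh^2\to0$. Apply (7) with a maximizer $r$ for $\tau=\infty$. The objective, divided by $n$, is at least
$$\mathbb E_nl^\circ(y,r)-2\langle f,b_n\rangle-2\mathbb E_n[rh]=v(\infty)-o_P(1).$$
Theorem 1 completes the proof. □

Part (b) covers kernels that average each example over its own distribution, as in Williams and Carin (2005), even if those distributions are optimized using the labels. The entire gain below $\tau_c$ is due to dependence between the imputations of different examples.

### 4.2. A Square-Root Law for the Weight of Incomplete Examples

In this subsection the loss is squared. The next theorem holds for every sample, all $\eta,\gamma>0$ and every prior imputation, including one fitted to the sample.

Fix $g_0\in\mathcal H$ whose maximum and minimum differ by at least 2 on $\Omega(\xi_i)$ for every $i\in I$. For the linear kernel, take $g_0(x)=B^{-1}\sum_jx_j$. For the Gaussian kernel, take a multiple of $k(x_0,\cdot)$, where $x_0$ is a corner of $\mathcal X$. In both cases $\|g_0\|$ does not depend on the sample.

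Let $f_{cc}$ be kernel ridge regression with parameter $\eta$ on the complete examples. Put
$$S=\sum_{i\notin I}\phi(x_i)\otimes\phi(x_i),\qquad L=\sup_x\langle\phi(x),(S+\eta)^{-1}\phi(x)\rangle,\qquad\rho=\|g_0\|\sqrt{\eta n(1+4\gamma)} .$$

**Theorem 3.** *Every optimal solution has $\hat r_i=w_i\,(y_i-\hat f(\hat\omega_i))$ with weights $w_i\in(0,1]$ that equal one on complete examples, and*
$$\sum_{i\in I}w_i\,|y_i-\hat f(\hat\omega_i)|\le\rho,\qquad\|\hat f-f_{cc}\|_\infty\le L\rho .$$
*If $L\rho\le1$, then moreover*
$$\frac1{w_i}\le1+\frac{4\eta\|f_{cc}\|^2+(8+4\|f_{cc}\|_\infty)\rho}{\eta\gamma}.$$

*Proof.* Let $h_i=u_i-\hat f(\hat\omega_i)=\mathbb E_p\langle F,\Delta_i\rangle$. Cauchy–Schwarz and (3) give $h_i^2\le(2\mathbb E_p\|F\|^2/\gamma)\,\hat r_ih_i$. Hence
$$h_i=\kappa_i\hat r_i\quad\text{with}\quad0\le\kappa_i\le2\mathbb E_p\|F\|^2/\gamma,\tag{11}$$
and we may take $\kappa_i=0$ for $i\notin I$. Since $\hat r_i=y_i-u_i$, the weights are $w_i=1/(1+\kappa_i)$.

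By Lemma 1, $\max\Phi=\mathbb E_p\Phi\le V_n\le n$. As $Q\le4n$, every imputation satisfies $\eta\|F_{\boldsymbol\omega}\|^2\le n(1+4\gamma)$. Let $\boldsymbol\omega^\pm$ maximize $\pm\hat r_ig_0(\omega_i)$ for each $i$. Then
$$2\sum_{i\in I}|\hat r_i|\le\eta\langle g_0,F_{\boldsymbol\omega^+}-F_{\boldsymbol\omega^-}\rangle\le2\rho .$$

For $i\notin I$ we have $u_i=\hat f(x_i)$. The identity $\eta\hat f=\sum_i\hat r_i\,\mathbb E_p\phi(\omega_i)$ therefore becomes
$$(S+\eta)(\hat f-f_{cc})=\sum_{i\in I}\hat r_i\,\mathbb E_p\phi(\omega_i).$$
This yields $\|\hat f-f_{cc}\|_\infty\le L\rho$ and $\eta\|\hat f-f_{cc}\|^2\le L\rho^2$.

Now let $L\rho\le1$ and $b=1+\|f_{cc}\|_\infty$. Then $\|\hat f\|_\infty\le b$. Also $|u_i|\le b$, since $u_i$ lies between $y_i$ and $\hat f(\hat\omega_i)$. Thus
$$\eta\,\mathbb E_p\|F\|^2=\eta\|\hat f\|^2+\sum_{i\in I}\hat r_i\big(u_i-\mathbb E_p\hat f(\omega_i)\big)\le2\eta\|f_{cc}\|^2+2\rho+2b\rho .$$
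Inserting this into (11) finishes the proof. □

For $\gamma\ge1$, $\rho$ is of order $n\sqrt{\tau_n}$. So the weights, averaged against the absolute errors, are $O(\sqrt{\tau_n})$. This order is sharp. If $\tau_n\le1$, $L\rho\le1$, $\|f_{cc}\|_\infty=O(1)$ and $\eta\|f_{cc}\|^2=O(\rho)$, then every weight is at least a constant times $\sqrt{\tau_n}$. In this sense, order $n$ incomplete examples count as order $\sqrt{\eta\gamma n}$ complete ones.

**Corollary 1.** *Let $k$ be Gaussian and $\eta\ge1$. Suppose that complete examples occur with positive probability, with an input density bounded below on $\mathcal X$. With probability tending to one, whatever the labels and prior imputations of the incomplete examples,*
$$\|\hat f-f_{cc}\|_\infty\le C(\log n)^{2d}\sqrt{\eta(1+\gamma)/n}.$$

*Proof.* Every $f\in\mathcal H$ is entire, with $|f(z)|\le\|f\|e^{C|\mathrm{Im}\,z|^2}$. By Cauchy's estimates, its Taylor polynomial $q$ of degree $m=O(\log n)$ satisfies $\|f-q\|_\infty\le\|f\|/n$ on $\mathcal X$.

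Markov's polynomial inequality gives $\|\partial_jq\|_\infty\le m^2\|q\|_\infty/B$. Hence $|q|\ge\|q\|_\infty/2$ throughout some cell of the grid of side $B/(2dm^2)$. By Chernoff's bound, with probability tending to one, each cell contains at least $n/(Cm^{2d})$ complete examples. Therefore
$$\|f\|_\infty^2\le\frac{Cm^{2d}}n\Big(\sum_{i\notin I}f(x_i)^2+\|f\|^2\Big)\quad\text{for all }f\in\mathcal H .$$
So $L\le Cm^{2d}/n$, and Theorem 3 applies. □

For any fixed $\gamma$, however large, and $1\le\eta\le n^{1-\epsilon}$, the method is thus asymptotically the same as deleting the incomplete examples.

## 5. Example Learners

The seminorm $N$ is defined by a nonconvex search over imputation rules. In two cases it has a closed form.

### 5.1. The Linear Kernel

Let $I_j$ be the event that attribute $j$ is missing. Then
$$N(r)^2=\max_j\mathbb E[r^21_{I_j}].$$
The upper bound is Cauchy–Schwarz in each coordinate. The lower bound is (4), with $s$ equal to $r1_{I_j}$ in coordinate $j$ and zero elsewhere.

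For the squared loss, this gives $\tau_c=\max_j\mathbb E[r_\infty^21_{I_j}]$, where $r_\infty$ is the least squares residual after the prior imputation. For $\tau>0$, the point $r=0$ is strictly feasible. So there are multipliers $\mu_j\ge0$ and $\beta\in\mathbb R^d$ with
$$r_\tau=\frac{y-\beta^\top\hat\omega}{1+\sum_j\mu_j1_{I_j}} .$$
The constraint $\mathbb E[r_\tau\hat\omega]=0$ says that $\beta$ is the weighted least squares fit to the prior imputation. If the complete inputs span $\mathbb R^d$, Theorem 1 implies $\hat f\to\beta$, because $\hat r_i=y_i-\hat f(x_i)$ on complete examples.

### 5.2. The Gaussian Kernel with Two Sources

Write $x=(o,t)$, and suppose that every incomplete example lacks exactly the block $t$. This is the pattern of the spam application of Dick et al. Let the prior impute $t=0$, which is mean imputation for centered attributes. Assume that complete inputs have a density.

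The Gaussian feature map factors as $\phi(x)=\varphi(o)\otimes\psi(t)\in\mathcal H_o\otimes\mathcal H_t$. Let $k_o$ be the kernel of $\varphi$, and write $g_o=g(o,\cdot)\in\mathcal H_t$. Define
$$T_r=\mathbb E[1_I\,r^2\,\varphi(o)\otimes\varphi(o)].$$

The nonzero spectrum of $T_r$ is that of an integral operator with the continuous, strictly positive kernel $k_o$. By Jentzsch's theorem, if $T_r\ne0$, its top eigenvalue is simple and has a positive eigenfunction.

The space $\mathcal H$ is dense in $C(\mathcal X)$ (Steinwart, 2001), so the first constraint of Optimization Problem 2 reads $\mathbb E[r\mid\hat\omega]=0$. Moreover, $\hat\omega$ almost surely determines whether $I$ occurs.

**Theorem 4.** *In this setting, $N(r)^2=\|T_r\|$. For the squared loss, let $m(o)$ and $\sigma^2(o)$ be the mean and variance of $y$ given $o$ and $I$. Then $\tau_c$ is the top eigenvalue of*
$$\zeta\mapsto\mathbb E[1_I\,\sigma^2(o)\,\zeta(o)\,k_o(o,\cdot)].$$
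*For $0<\tau<\tau_c$, we have $r_\tau=(y-m(o))/(1+\zeta(o)^2)$ on $I$, where $\zeta>0$ solves*
$$\tau\zeta=\mathbb E\Big[1_I\,\frac{\sigma^2(o)\,\zeta(o)}{(1+\zeta(o)^2)^2}\,k_o(o,\cdot)\Big].$$

*Proof.* On $I$, we have $\Delta=\varphi(o)\otimes z$ with $z=\psi(t)-\psi(0)$. So $\langle g,\Delta\rangle=\langle g_o,z\rangle$ and $\|\Delta\|=\|z\|$. Since
$$\mathbb E[1_Ir^2\|g_o\|^2]=\langle g,(T_r\otimes\mathrm{Id})g\rangle,$$
Cauchy–Schwarz gives $N(r)^2\le\|T_r\|$. For equality, let $\zeta_0$ be the positive unit top eigenfunction. Apply (4) with $s=1_I\,r\,\zeta_0(o)$ in one missing coordinate.

For the squared loss, $r_\infty=y-\mathbb E[y\mid\hat\omega]$, which gives $\tau_c$. For $0<\tau<\tau_c$, the constraint $\|T_r\|\le\tau$ is active and has a multiplier $\mu>0$. The top eigenvalue is simple, so at $r_\tau$ the map $r\mapsto\|T_r\|$ has the same derivative as $r\mapsto\mathbb E[1_Ir^2\zeta_0(o)^2]$.

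Stationarity therefore says that $y-(1+\mu\zeta_0^21_I)r_\tau$ is a function of $\hat\omega$. Conditioning on $\hat\omega$ identifies this function as $\mathbb E[y\mid\hat\omega]$. Put $\zeta=\sqrt\mu\,\zeta_0$. The stated equation is then $T_{r_\tau}\zeta=\tau\zeta$. □

The limiting weights $1/(1+\zeta^2)$ depend only on the observed inputs of the incomplete source and on the conditional variance of its targets. What the complete source reveals about the distribution of $t$ plays no role.

### 5.3. Exactly Two Imputations

**Theorem 5.** *In the setting of Section 5.2, let $t$ be a single attribute. Let the loss be smooth with bounded derivative, and let $0<\tau<\tau_c$. With probability tending to one, every optimal $p$ is supported on at most two imputations. If the problem is identifiable, it is supported on exactly two.*

*Proof.* The last claim follows from the first and Theorem 2(b). For the first, we reduce the maximization of $\Phi$ to one variable by the classical Lyapunov–Schmidt method. Passing to subsequences, we may assume that the limits of Theorem 1 hold almost surely.

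Put $r=r_\tau$. The residuals $\hat r_i$ are uniformly bounded. So is $r$, because $l^\circ=-\infty$ outside a bounded interval. Since $\tau<\tau_c$, concavity forces $\|T_r\|=\tau$. Let $\zeta>0$ be a top eigenfunction. As $\mathbb E[r1_I]=0$ and $T_r\ne0$, the function $r\zeta(o)$ takes both signs on $I$ with positive probability.

Let $\mathcal C=\{\psi(t)-\psi(0):|t|\le B\}$, and define on $\mathcal H_t$ the function
$$\Psi(z)=\max_{z'\in\mathcal C}\{2\langle z,z'\rangle-\|z'\|^2\}=\|z\|^2-\operatorname{dist}(z,\mathcal C)^2 .$$
It is 4-Lipschitz. Substitute $F=\gamma g$ in (2) and divide by $\gamma n$. If $\boldsymbol\omega$ maximizes $\Phi$, then $g=F_{\boldsymbol\omega}/\gamma$ maximizes
$$\Gamma_n(g)=2\langle g,\hat b_n\rangle-\tau_n\|g\|^2+\mathbb E_n[1_I\Psi(\hat rg_o)],\qquad\hat b_n=\mathbb E_n[\hat r\phi(\hat\omega)]\to0 .$$
Moreover, $\psi(t_i)-\psi(0)$ is a point of $\mathcal C$ nearest to $\hat r_ig_{o_i}$.

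By Theorem 1 and Lemma 2, $\Gamma_n$ converges uniformly on balls to
$$\Gamma(g)=-\langle g,\Lambda g\rangle-\mathbb E[1_I\operatorname{dist}(rg_o,\mathcal C)^2],\qquad\Lambda=(\tau-T_r)\otimes\mathrm{Id}\succeq0 .$$
The kernel of $\Lambda$ is $\zeta\otimes\mathcal H_t$.

*Step 1: the maximizers tend to zero.* Suppose that $\Gamma(g)\ge0$. Then $g=\zeta\otimes z$, and $r\zeta(o)z\in\mathcal C$ almost surely on $I$. Every nonzero point of $\mathcal C$ has negative inner product with $\psi(0)$, whereas $r\zeta$ takes both signs. Hence $g=0$.

Maximizers $g_n$ satisfy $\Gamma_n(g_n)\ge\Gamma_n(0)=0$. They are therefore bounded, since $\Psi$ is Lipschitz. If $g_n\to g$ weakly along a subsequence, the weak continuity shown in Lemma 2 gives
$$\tau\|g\|^2\le\limsup\tau\|g_n\|^2\le\mathbb E[1_I\Psi(rg_o)]=\Gamma(g)+\tau\|g\|^2 .$$
So $g=0$, and then $\|g_n\|\to0$.

*Step 2: reduction to one variable.* For small $z$, a nearest point of $\mathcal C$ has a small parameter $t$, which solves
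$$\langle z-\psi(t)+\psi(0),\psi'(t)\rangle=0 .$$
By the implicit function theorem, this $t$ is unique and smooth in $z$. Thus, for large $n$, a maximizer $g$ determines $\boldsymbol\omega$. It remains to show that $\Gamma_n$ has at most two maximizers.

The function $\Psi$ is smooth near zero and the residuals are bounded. So the derivatives of $\Gamma_n$ up to order five are bounded on a fixed ball, uniformly in $n$. The derivatives at zero converge in norm to those of $\Gamma$. Indeed, the contribution of a record is continuous in $(\hat r_i,o_i)$ on a compact set and Lipschitz in $\hat r_i$, so Theorem 1 and the law of large numbers apply.

Let $\Pi$ be the projection of $\mathcal H_t$ onto $\psi'(0)^\perp$. Since $\operatorname{dist}(z,\mathcal C)^2=\|\Pi z\|^2+O(\|z\|^3)$,
$$D\Gamma(0)=0,\qquad-\tfrac12D^2\Gamma(0)=\Lambda+T_r\otimes\Pi .$$
This operator equals $\tau$ on $\mathcal H_o\otimes\psi'(0)^\perp$ and $\tau-T_r$ on $\mathcal H_o\otimes\psi'(0)$. Its kernel is therefore the line through $g^*=\zeta\otimes\psi'(0)$. Since $T_r$ is compact, the operator is uniformly positive on the orthogonal complement.

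Consequently, on a fixed neighborhood of zero and for large $n$, the function $\Gamma_n(ag^*+h)$ is uniformly strongly concave in $h\perp g^*$. It has an interior maximizer $h_n(a)$, and $h_n(0)\to0$. Put
$$\chi_n(a)=\Gamma_n(ag^*+h_n(a)),$$
and define $h(a)$ and $\chi(a)$ from $\Gamma$ in the same way. Implicit differentiation and the derivative bounds show that $\chi_n^{(5)}$ is uniformly bounded and that $\chi_n^{(4)}(0)\to\chi^{(4)}(0)$.

*Step 3: the fourth derivative is negative.* We have $h(0)=0$, and $h'(0)=0$ because $D^2\Gamma(0)g^*=0$. Write $h(a)=a^2q+O(|a|^3)$. The curve $\mathcal C$ has the expansion
$$t\psi'(0)+\tfrac12t^2\psi''(0)+O(|t|^3),$$
where $\psi''(0)$ is nonzero and orthogonal to $\psi'(0)$. Its point nearest to $r\,(ag^*+h(a))_o$ has parameter $t=a\,r\zeta(o)+O(a^2)$. Using $\Lambda g^*=0$, we obtain
$$\chi(a)=-a^4\Big(\langle q,\Lambda q\rangle+\mathbb E\big[1_I\,\|r\,\Pi q_o-\tfrac12r^2\zeta(o)^2\psi''(0)\|^2\big]\Big)+O(|a|^5).$$
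Suppose that the coefficient of $a^4$ vanished. Then $q=\zeta\otimes z$ for some $z$, and $\Pi z=\frac12r\zeta(o)\psi''(0)$ almost surely on $I\cap\{r\neq0\}$. This is impossible, because $r\zeta$ takes both signs.

Hence $\chi^{(4)}(0)<0$. For large $n$, it follows that $\chi_n^{(4)}<0$ on a fixed interval around zero. By Rolle's theorem, $\chi_n'$ has at most three zeros there. By Step 1, three maximizers of $\Gamma_n$ would give three interior maximizers of $\chi_n$, and hence five zeros. So $\Gamma_n$ has at most two maximizers. □

## 6. Conclusion

We determined the large-sample limit of learning with infinite imputations. The parameter $\eta\gamma/n$ moves the method from deleting the incomplete examples, at zero, to trusting the prior imputation, from $\tau_c$ onwards. The range in which $\gamma$ should be tuned therefore grows like $n/\eta$. For smooth losses and identifiable problems, the optimum is one imputation when $\tau>\tau_c$ and a dependent mixture when $0<\tau<\tau_c$. For the squared loss, the mixture acts by reweighting the examples.

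The exact count of two is proved for the Gaussian kernel with a constant prior imputation, one missing attribute and a smooth loss with bounded derivative. The count below the threshold in other settings, and the behavior at $\tau=\tau_c$, remain open.

## References

Argyriou, A., Micchelli, C., & Pontil, M. (2005). Learning convex combinations of continuously parameterized basic kernels. *Proceedings of the 18th Conference on Learning Theory.*

Brezis, H. (2011). *Functional analysis, Sobolev spaces and partial differential equations.* Springer.

Dagenais, M. (1973). The use of incomplete observations in multiple regression analysis: A generalized least squares approach. *Journal of Econometrics, 1.*

Dick, U., Haider, P., & Scheffer, T. (2008). Learning from incomplete data with infinite imputations. *Proceedings of the 25th International Conference on Machine Learning.*

Guo, Y., & Schuurmans, D. (2007). Convex relaxations of latent variable training. *Advances in Neural Information Processing Systems 20.*

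Le Morvan, M., Josse, J., Scornet, E., & Varoquaux, G. (2021). What's a good imputation to predict with missing values? *Advances in Neural Information Processing Systems 34.*

Lindsay, B. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics, 11.*

Liu, Y., Liang, B., Tizghadam, A., & Albanese, I. (2026). Integrated imputation-classification for supervised learning with missing data. arXiv:2610.04273.

Micchelli, C., & Pontil, M. (2007). Feature space perspectives for learning the kernel. *Machine Learning, 66.*

Rose, K., Gurewitz, E., & Fox, G. (1990). Statistical mechanics and phase transitions in clustering. *Physical Review Letters, 65.*

Rostamizadeh, A., Agarwal, A., & Bartlett, P. (2011). Online and batch learning algorithms for data with missing features. arXiv:1104.0729.

Salvador, M. V., Sequeira, A. F., & Cardoso, J. S. (2026). When does task-aware imputation matter? An analysis of robustness under train-test mismatch. arXiv:2610.20342.

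Steinwart, I. (2001). On the influence of the kernel on the consistency of support vector machines. *Journal of Machine Learning Research, 2.*

van der Vaart, A. (1998). *Asymptotic statistics.* Cambridge University Press.

Williams, D., & Carin, L. (2005). Analytical kernel matrix completion with incomplete multi-view data. *Proceedings of the ICML 2005 Workshop on Learning With Multiple Views.*

Yang, R., He, F., He, M., Wang, K., & Huang, X. (2024). Data imputation by pursuing better classification: A supervised kernel-based method. arXiv:2405.07800.
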